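\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nohead]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{assum}{Assumption}
\numberwithin{equation}{section}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Sparse HP Inference: Local Guarantees for a Trend\\ with Arbitrarily Many Kinks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
In this paper, we develop inference on growth rates and on the dates and sizes of kinks when a trend is known only to have at most $\kappa$ kinks. Their number, spacing and sizes are otherwise unrestricted. Our main result is deterministic. The sparse Hodrick-Prescott (HP) filter minimizes a global least squares criterion. Yet, apart from ridge bias, it is also a best $\kappa$-kink fit in the multiresolution norm, up to a constant that is free of $\kappa$ and of the sample size $T$. Three conclusions follow under sub-Gaussian martingale errors. First, the profile likelihood ratio for a local parameter is $O_P(\log T)$, although the ratio for the whole trend can be of order $\kappa\log(T/\kappa)$. Second, projection confidence intervals are honest, and at every trend their length is bounded by the local modulus of continuity at a radius of order $\sqrt{\log T}$. Third, the number of kinks is recovered as soon as the distance from the trend to those with fewer kinks exceeds a multiple of $\sqrt{\log T}$. The order $\sqrt{\log T}$ cannot be lowered in either of the last two statements. The upper bounds hold for splines of every order.
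\end{abstract}

\section{Introduction}

During the COVID-19 pandemic, piecewise linear trends became a common way to summarize an epidemic. A slope is a growth rate, and a kink is a date that can be compared with the policy calendar. \citet{LLSS} proposed the sparse HP filter for this purpose. It adds a bound $\kappa$ on the number of kinks to the HP criterion, and they proved that it is risk consistent. They left open whether it selects kinks consistently, how to test for kinks, and how to conduct inference on kink dates, kink sizes and contact growth rates.

One strand of the literature treats such questions by limit theory for a fixed number of identified kinks. See \citet{Feder}, \citet{Hansen}, \citet{Chen} and \citet{Ng}, among others. A second strand studies detection. \citet{FML} proved consistency of an $\ell_0$-penalized fit with a fixed number of kinks; \citet{BCF} and \citet{LABS} developed segmentation algorithms; \citet{YCX} localized changes in piecewise polynomials; \citet{Kaddoura} dated kinks in panels; and \citet{RW} explained why $\ell_1$ trend filtering produces false kinks. \citet{SHH} found the minimax risk of free-knot splines, which concerns the whole sample and grows with $\kappa$. For changes in the mean, where segments decouple, \citet{Verzelen} obtained local guarantees with any number of changes.

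Researchers have also proposed finite-sample inference. \citet{Hyun} conditioned on the selection event of the $\ell_1$ filter. \citet{DKM} and \citet{FMS} built confidence regions from multiscale tests on the residuals. \citet{NSP} and \citet{GF} constructed intervals that must each contain a change. To our knowledge, no procedure has been shown to give nearly shortest honest intervals for a slope or a kink at every trend in the $\kappa$-kink model.

The goal of this paper is to answer the three open questions using only the bound on the number of kinks. Let $\F_\kappa$ be the set of trends with at most $\kappa$ kinks, and let $\|x\|_*$ be the largest value of $|I|^{-1/2}|\sum_{t\in I}x_t|$ over intervals $I$. For the filter $\widehat f_\kappa$ without its ridge term, our main result (Theorem~\ref{thm:main}) says that
\begin{equation}\label{eq:intro}
\|y-\widehat f_\kappa\|_*\le C\min_{g\in\F_\kappa}\|y-g\|_*\qquad\text{for all } T,\ \kappa\text{ and }y\in\mathbb R^T,
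\end{equation}
where $C$ is an absolute constant. In other words, least squares cannot accept a large error in one part of the sample in return for many small gains elsewhere. One may view \eqref{eq:intro} as a free-knot counterpart, in a different norm, of the theorem of \citet{Shadrin} that least squares with fixed knots is nearly best in the sup-norm.

The key step is an exchange property. Any member of $\F_\kappa$ can be made to agree with any other at a given date by a change with boundedly many pieces, and without exceeding the budget $\kappa$. From this property and \eqref{eq:intro} we obtain a Wilks-type bound that does not depend on $\kappa$ (Theorem~\ref{thm:wilks}), confidence intervals that are nearly optimal trend by trend (Theorem~\ref{thm:ci}), and selection consistency under a sharp condition that allows adjacent kinks (Theorem~\ref{thm:select}).

The paper proceeds as follows. Section~\ref{sec:model} sets out the model, and Section~\ref{sec:methods} the procedures. Section~\ref{sec:look} shows why the usual arguments fall short. Section~\ref{sec:theory} states and proves the results. Section~\ref{sec:concl} concludes, and two appendices contain auxiliary proofs.

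\section{A Time Series Model with Many Kinks}\label{sec:model}

We observe
\[
y_t=f_{0,t}+u_t,\qquad t=1,\ldots,T,
\]
where $f_0$ is deterministic. In \citet{LLSS}, $f_{0,t}$ is the logarithm of the contact rate.

Fix an order $r\ge1$ with $r<T$. Let $Df=(\Delta^rf(s))_{s=1}^{T-r}$, where $\Delta^rf(s)$ is the $r$th forward difference, formed from $f_s,\ldots,f_{s+r}$. The \emph{knots} of $f$ are the elements of $K(f):=\{s:\Delta^rf(s)\ne0\}$. Write
\[
k(f):=|K(f)|,\qquad \F_\kappa:=\{f\in\mathbb R^T:k(f)\le\kappa\}.
\]
The leading case is $r=2$, in which a knot $s$ is a kink at date $s+1$.

\begin{assum}[Piecewise Trend]\label{a:trend}
$\kappa_0:=k(f_0)\le\kappa$.
\end{assum}

Both $\kappa$ and $\kappa_0$ may be as large as $T-r$. Kinks may be adjacent or arbitrarily small.

Intervals are sets of consecutive integers, and $1_I$ is the indicator vector of $I$. We write $\|x\|$ for the Euclidean norm and $\|x\|_I$ for that of the restriction of $x$ to $I$. The \emph{multiresolution norm} is
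\[
\|x\|_*:=\max_{I\subseteq[1,T]}|I|^{-1/2}\Big|\sum_{t\in I}x_t\Big|,
\]
so that $\|x\|_\infty\le\|x\|_*\le\|x\|$. The errors enter our upper bounds only through this norm.

\begin{assum}[Noise Level]\label{a:noise}
A number $q$, possibly computed from the data, satisfies $\mathbb P(\|u\|_*\le q)\ge1-\alpha$.
\end{assum}

\begin{lem}\label{lem:noise}
Let $u_t$ be a martingale difference sequence.
\begin{enumerate}
\item[(a)] If $\mathbb E[e^{xu_t}\mid u_1,\ldots,u_{t-1}]\le e^{\sigma^2x^2/2}$ for all $x$ and $t$, then Assumption~\ref{a:noise} holds with $q=\sigma\{2\log(T(T+1)/\alpha)\}^{1/2}$.
\item[(b)] For $p\ge2$, $\mathbb E\|u\|_*^p\le C_pT\max_t\mathbb E|u_t|^p$.
\end{enumerate}
\end{lem}

The proof is in Appendix~\ref{app:noise}. Both parts allow time-varying volatility, and part (b) covers the moment condition of \citet{LLSS}.

\section{Filtering and Inference}\label{sec:methods}

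\subsection{Sparse HP Filtering}

For $0\le\lambda\le\bar\lambda$, let
\[
Q(f):=\|y-f\|^2+\lambda\|Df\|^2,\qquad Q_\kappa:=\min_{f\in\F_\kappa}Q(f).
\]
The sparse HP filter $\widehat f_\kappa$ is any minimizer. For $r=2$ this is problem (3.5) of \citet{LLSS}, without the auxiliary bounds used in their implementation. Their grid for $\lambda$ has $\bar\lambda=32$. Throughout, $C,C_1,C_2,\ldots$ denote constants that depend only on $r$ and $\bar\lambda$, and $C$ may change from line to line.

\subsection{Confidence Sets}

A \emph{local parameter} $\theta(f)$ is a real function of the values of $f$ on a set $\D$ of $\mu\ge1$ dates. The contact growth rate $100\{\exp(f_t-f_{t-1})-1\}$ and the average growth rate between two dates have $\mu=2$. The size of the kink at $t$, and the indicator that $t$ is a kink date, have $\mu=3$. We project one of the two sets
\begin{align}
\mathcal C_\kappa&:=\{f\in\F_\kappa:\|y-f\|_*\le q\},\label{eq:C}\\
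\mathcal L_{\kappa,\mu}&:=\{f\in\F_\kappa:Q(f)\le Q_\kappa+C_1\mu\bar q^{\,2}\}\label{eq:L}
\end{align}
onto $\theta$ and report the smallest interval containing the result. Here $C_1$ is the constant in Theorem~\ref{thm:wilks}, and $\bar q:=q+\lambda M$ for a bound $M\ge\|Df_0\|_\infty$. No such bound is needed when $\lambda=0$.

The first set is of the type used by \citet{DKM} and \citet{FMS}. It involves no unknown constant, and its coverage is immediate; what is new is the bound on its projections. For linear $\theta$, each endpoint solves a mixed integer linear program. One imposes the $T(T+1)$ inequalities in \eqref{eq:C}, together with
\[
|\Delta^rf(s)|\le(|\Delta^ry(s)|+2^rq)z_s,\qquad z_s\in\{0,1\},\qquad \textstyle\sum_sz_s\le\kappa.
\]
The second set gives the profile likelihood interval of the filter.

\subsection{Selection of the Number of Kinks}

For a penalty $\gamma>0$, define
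\[
\widehat\kappa\in\arg\min_{\kappa\ge0}\{Q_\kappa+\gamma\kappa\},\qquad
\widetilde\kappa:=\min\{\kappa:\mathcal C_\kappa\neq\emptyset\}.
\]
Rejecting when $\widetilde\kappa>\kappa$ is a level-$\alpha$ test of the hypothesis $\kappa_0\le\kappa$. With $\kappa=0$, it tests for the presence of kinks.

\section{A First Look at the Cost of Many Kinks}\label{sec:look}

As a benchmark, take $r=2$, $\lambda=0$, $f_0=0$ and independent $N(0,\sigma^2)$ errors. Three kinks fit a single observation exactly. Hence $Q(f_0)-Q_\kappa$ is at least the sum of the $\lfloor\kappa/3\rfloor$ largest values of $u_t^2$, which is of order $\sigma^2\kappa\log(T/\kappa)$ for $3\le\kappa\le T/2$. The usual argument compares $\widehat f_\kappa$ with $f_0$ over the whole sample, and so it charges this amount to every date.

A local argument would paste a short piece of $f_0$ into $\widehat f_\kappa$. However, the two joins can create $2r$ new knots, and the budget may already be spent. The missing knots must be recovered elsewhere, and removing them creates further joins.

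Nor can the budget be ignored. If three kinks are unused, a spike changes the slope at any date by an amount of order $\sigma$ without being detected. If none is unused, the slope on a segment of length $L$ can be determined to order $\sigma L^{-3/2}$, up to a logarithm. Thus the precision attainable at one date depends on the whole sample.

\section{Theory}\label{sec:theory}

Let $\Omega:=I+\lambda D^\top D$. Its eigenvalues lie in $[1,\Lambda]$, where $\Lambda:=1+4^r\bar\lambda$, and
\begin{equation}\label{eq:expand}
Q(f+d)-Q(f)=-2\ip{y-\Omega f}{d}+\ip{\Omega d}{d}.
\end{equation}
Polynomials always have degree less than $r$. We use two lemmas proved in Appendix~\ref{app:poly}.

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\pi$ is a polynomial and $|J|\ge r$, then $|\pi(t)|\le C(1+c)^r|J|^{-1/2}\|\pi\|_J$ for every $t$ within distance $c|J|$ of the interval $J$.
\item[(b)] $|\ip xd|\le C\{k(d)+1\}^{1/2}\|x\|_*\|d\|$. If $x$ is a polynomial on $J$, then $\|x\|_J\le C\|x\|_*$.
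\item[(c)] $\|D^\top x\|_*\le C\|x\|_\infty$ and $C^{-1}\|x\|_*\le\|\Omega x\|_*\le C\|x\|_*$.
\end{enumerate}
\end{lem}

The next lemma says that any $r$ knots can switch on a polynomial without overshooting, however they are spaced. It is a discrete form of the stability of the B-spline basis \citep{dB76}.

\begin{lem}\label{lem:switch}
Let $s_1<\cdots<s_r$ be integers and $\pi$ a polynomial. There is $v:\mathbb Z\to\mathbb R$ such that $\Delta^rv$ vanishes outside $\{s_1,\ldots,s_r\}$, $v_t=0$ for $t\le s_1+r-1$, $v_t=\pi(t)$ for $t>s_r$, and
\[
|v_t|\le C\max_{s_1<t'\le s_r+r}|\pi(t')|\qquad\text{for } t\le s_r.
\]
\end{lem}

\subsection{Exchanging Pieces of Two Trends}\label{sec:exchange}

Fix $f,g\in\mathbb R^T$, and write $e:=g-f$, $A:=K(f)$ and $B:=K(g)$. Call the elements $x_1<\cdots<x_n$ of $A\cup B$ \emph{nodes}, and put $x_0:=0$ and $x_{n+1}:=T-r+1$. The intervals
\[
J_i:=[x_i+1,\,x_{i+1}+r-1],\qquad i=0,\ldots,n,
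\]
cover $[1,T]$ and have at least $r$ elements. Both $f$ and $g$ are polynomials on each of them, so
\begin{equation}\label{eq:cell}
\|e\|_{J_i}\le C\|e\|_*.
\end{equation}

We first show that the two trends can be crossed over, in any bounded window of nodes, without creating knots in total. For step functions this is the familiar crossing of two paths \citep[e.g.,][]{AST}. For $r\ge2$ the joins have to be paid for.

\begin{lem}\label{lem:gate}
Let $m:=4r^2+2r+2$. Let $a$ and $b$ be the first and last of $m$ consecutive nodes, and let $W:=[a+1,b+r-1]$. There are $\varphi,\psi\in\mathbb R^T$ such that
\begin{enumerate}
\item[(i)] $(\varphi_t,\psi_t)=(f_t,g_t)$ for $t\le a+r$, and $(\varphi_t,\psi_t)=(g_t,f_t)$ for $t\ge b$;
\item[(ii)] $k(\varphi)+k(\psi)\le k(f)+k(g)$, and each of $\varphi,\psi$ has at most $r$ knots that are not nodes;
\item[(iii)] $\|\varphi-f\|_W+\|\psi-f\|_W\le C\|e\|_W$.
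\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:gate}]
Discard the first $r+1$ and the last $r+1$ nodes of the window. The remaining $4r^2$ \emph{core} nodes lie in $[a+r+1,b-r-1]$. The statement is symmetric under exchanging $(f,\varphi)$ with $(g,\psi)$.

Suppose first that $2r$ consecutive core nodes, running from $x$ to $x'$, include no element of $B$. Let $\varphi$ equal $f$ for $t<x$ and $g$ afterwards. Let $\psi$ equal $g$ for $t\le x'+r$ and $f$ afterwards. Each cut affects $r$ differences, so
\begin{align*}
k(\varphi)&\le|A\cap[1,x)|+r+|B\cap[x,T]|,\\
k(\psi)&\le|B\cap[1,x']|+r+|A\cap(x',T]|.
\end{align*}
The interval $[x,x']$ contains $2r$ elements of $A$ and none of $B$. Hence the right-hand sides add up to $|A|+|B|$. The other claims are clear. The case of $2r$ consecutive core nodes outside $A$ is symmetric.

Otherwise, any $2r$ consecutive core nodes meet both $A$ and $B$. Let $x_i,x_{i+1}$ be consecutive core nodes whose distance is largest, and let $\pi$ be the polynomial equal to $e$ on $J_i$. All core nodes are within distance $4r^2|J_i|$ of $J_i$. At least $2r^2$ of them lie on one side of this gap, and they include $r$ elements of $A$ and $r$ elements of $B$.

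If that side is the left, take $v$ from Lemma~\ref{lem:switch} for $\pi$ and those $r$ elements of $A$. Put $\varphi=f+v$ for $t\le x_i$ and $\varphi=g$ for $t>x_i$. If that side is the right, take $v$ for $\pi$ and those $r$ elements of $B$. Put $\varphi=f$ for $t\le x_i$ and $\varphi=g-\pi+v$ for $t>x_i$. In either case the two formulas agree on $J_i$. Therefore
\[
K(\varphi)\subseteq(A\cap[1,x_i])\cup(B\cap[x_{i+1},T]).
\]
Moreover, $\varphi$ equals $f$ or $g$ except at $O(|J_i|)$ dates. At those dates, Lemmas~\ref{lem:basic}(a) and \ref{lem:switch} show that it is within $C|J_i|^{-1/2}\|e\|_{J_i}$ of $f$ or $g$. This gives (i) and (iii) for $\varphi$. Construct $\psi$ at the same gap with $f$ and $g$ exchanged. Then $K(\psi)\subseteq(B\cap[1,x_i])\cup(A\cap[x_{i+1},T])$, and (ii) follows.
\end{proof}

Now divide the nodes into $G:=\lfloor n/(m+r)\rfloor$ consecutive groups of $m+r$, followed by a remainder. Apply Lemma~\ref{lem:gate} to the first $m$ nodes of group $j$, and call the result $(a_j,b_j,W_j,\varphi_j,\psi_j)$ \emph{gate $j$}. Since $a_{j+1}>b_j+r$, the sets $W_j$ are disjoint. Add two end gates by setting
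\[
a_0:=0,\quad b_0:=1,\quad\varphi_0:=g,\qquad a_{G+1}:=T,\quad\psi_{G+1}:=g.
\]
Define $H_0:=0$ and $H_j:=k(\psi_j)-k(f)$ for $j\ge1$. By Lemma~\ref{lem:gate}, $k(\varphi_j)\le k(g)-H_j$ and
\begin{equation}\label{eq:height}
\Big|H_j-\big(|B\cap[1,a_j]|-|A\cap[1,a_j]|\big)\Big|\le C.
\end{equation}
For $0\le j\le G$, \emph{block $j$} is the stretch between gates $j$ and $j+1$, and its \emph{price} is $h_j:=H_{j+1}-H_j$. Prices are integers and satisfy
\begin{equation}\label{eq:total}
|h_j|\le C,\qquad\sum_{j=0}^Gh_j=k(g)-k(f).
\end{equation}
For a set $\B$ of blocks, let $h(\B)$ be its total price. Let $\partial\B$ be the set of gates in $\{1,\ldots,G\}$ that separate a block in $\B$ from one outside it.

\begin{lem}\label{lem:replace}
For each set $\B$ of blocks there is $d\in\mathbb R^T$ such that
\begin{enumerate}
\item[(i)] $k(f+d)\le k(f)+h(\B)$;
\item[(ii)] $d=e$ on $[b_j,a_l+r]\cap[1,T]$ whenever $j<l$ and all blocks between gates $j$ and $l$ are in $\B$;
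\item[(iii)] $k(d)\le C|\B|$ and $\|d\|\le C|\B|^{1/2}\|e\|_*$;
\item[(iv)] $|\ip{\Omega(e-d)}{d}|\le C\sum_{j\in\partial\B}\|e\|_{W_j}^2$.
\end{enumerate}
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:replace}]
Consider a maximal run of blocks in $\B$, from gate $j$ to gate $l$, and put $f':=\varphi_j+\psi_l-g$. This trend equals $g$ between the two gates and $f$ outside them. At each $s$, at least one of $\Delta^r\varphi_j(s)$ and $\Delta^r\psi_l(s)$ equals $\Delta^rg(s)$. Hence
\[
k(f')=k(\varphi_j)+k(\psi_l)-k(g)\le k(f)+H_l-H_j.
\]
Let $d$ be the sum of the vectors $f'-f$ over the maximal runs. These vectors have disjoint supports, and so do their $r$th differences. This proves (i) and (ii).

A block, together with its gates, involves a bounded number of nodes and of intervals $J_i$. Thus (iii) follows from \eqref{eq:cell} and Lemma~\ref{lem:gate}. For (iv), write
\[
\ip{\Omega(e-d)}{d}=\sum_t(e_t-d_t)d_t+\lambda\sum_s\Delta^r(e-d)(s)\,\Delta^rd(s).
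\]
Unless $a_j<s<b_j$ for some $j\in\partial\B$, either $d=0$ or $d=e$ on all of $[s,s+r]$. So every nonzero summand involves only dates in a single $W_j$ with $j\in\partial\B$. On that set $\|d\|_{W_j}\le C\|e\|_{W_j}$, and the Cauchy-Schwarz inequality gives (iv).
\end{proof}

We can now state the exchange property.

\begin{pro}\label{pro:exchange}
Let $f,g\in\mathbb R^T$, and let $\D$ be a set of $\mu\ge0$ dates. There is $f'\in\mathbb R^T$ with $f'=g$ on $\D$ such that
\begin{gather*}
k(f')\le\max\{k(g),\,k(f)-1\},\qquad k(f'-f)\le C(\mu+1),\\
\|f'-f\|\le C(\mu+1)^{1/2}\|f-g\|_*.
\end{gather*}
\end{pro}

\begin{proof}[Proof of Proposition~\ref{pro:exchange}]
For each $t\in\D$, let $j\le G$ be the last gate with $b_j\le t$. Put block $j$ into $\B$, and also block $j+1$ if it exists. Then Lemma~\ref{lem:replace}(ii) applies at $t$, and $h(\B)\le C\mu$. Next add blocks of negative price, one at a time, until $h(\B)\le-1$ or none is left. This takes at most $C\mu+1$ steps. If none is left, all omitted prices are nonnegative, and \eqref{eq:total} gives $h(\B)\le k(g)-k(f)$. Take $f'=f+d$ with $d$ from Lemma~\ref{lem:replace}.
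\end{proof}

\subsection{Local Risk of the Sparse HP Filter}

The following theorem is our main result. It makes no assumption on $y$.

\begin{thm}\label{thm:main}
Let $y\in\mathbb R^T$, $\kappa\ge0$, $\lambda\in[0,\bar\lambda]$ and $\eta\ge0$. If $f\in\F_\kappa$ satisfies $Q(f)\le Q_\kappa+\eta^2$, then
\[
\|f-g\|_*\le C\big(\|y-g\|_*+\lambda\|Dg\|_\infty+\eta\big)\qquad\text{for every }g\in\F_\kappa.
\]
\end{thm}

Taking $\lambda=\eta=0$ gives \eqref{eq:intro}. For an arbitrary trend $f_0$, the theorem yields the local oracle inequality
\[
\|\widehat f_\kappa-f_0\|_*\le C\Big(\|u\|_*+\inf_{g\in\F_\kappa}\big\{\|g-f_0\|_*+\lambda\|Dg\|_\infty\big\}\Big).
\]
It holds for all $(\kappa,\lambda)$ at once, and hence for a cross-validated choice. Under Assumption~\ref{a:trend} it reduces to
\begin{equation}\label{eq:nu}
\|\widehat f_\kappa-f_0\|_*\le C\nu,\qquad \nu:=\|u\|_*+\lambda\|Df_0\|_\infty.
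\end{equation}
In the setting of Lemma~\ref{lem:noise}(a), with $\lambda\|Df_0\|_\infty=O(\sigma)$, we have $\nu=O_P(\sigma\sqrt{\log T})$ for any number of kinks.

The proof replaces $f$ by $g$ on a few long sections. Their ends are placed so that the cost of the joins is either small or outweighed by the gain inside.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We use the gates and blocks of Section~\ref{sec:exchange} for the pair $(f,g)$. Put
\[
E:=\|e\|_*,\qquad w:=y-\Omega g,\qquad z:=y-\Omega f=w+\Omega e,\qquad \zeta:=\|w\|_*+\eta.
\]
By Lemma~\ref{lem:basic}(c), $\|w\|_*\le\|y-g\|_*+C\lambda\|Dg\|_\infty$. It therefore suffices to show that $E\le C\zeta$. Fix $\varepsilon\in(0,1)$, and let $N$ be an integer that is large in terms of $\varepsilon$, $r$ and $\bar\lambda$. In this proof, $C$ does not depend on $\varepsilon$ or $N$. Write
\[
\delta^2:=\varepsilon E^2+N\zeta^2.
\]
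We will show that
\begin{equation}\label{eq:goal}
\|z\|_*\le C\delta.
\end{equation}
By Lemma~\ref{lem:basic}(c), this gives $E^2\le C(\|z\|_*^2+\|w\|_*^2)\le C\varepsilon E^2+CN\zeta^2$. Choosing $\varepsilon$ small, and then $N$, completes the proof.

\emph{Step 1: sections.} Call gate $j\in\{1,\ldots,G\}$ \emph{quiet} if $\|e\|^2_{W_j}\le\varepsilon E^2$. For each $i\ge1$ with $4Ni+3N\le G$, choose one \emph{cut} among the gates $4Ni-N,\ldots,4Ni+N$. Take a quiet gate if there is one, and gate $4Ni$ otherwise. Gates $0$ and $G+1$ are also cuts. The blocks between two successive cuts form a \emph{section}, whose price is the sum of their prices. Every section has at most $8N$ blocks. If there is more than one section, each has at least $2N$ blocks.

\emph{Step 2: replacing sections.} Let $\B$ be a union of at most $2r+2$ sections, and take $d$ from Lemma~\ref{lem:replace}. We claim that
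\begin{equation}\label{eq:gain}
Q(f+d)-Q(f)\le-\tfrac12\|d\|^2+C\delta^2.
\end{equation}
By \eqref{eq:expand},
\[
Q(f+d)-Q(f)=-\ip{\Omega d}{d}-2\ip wd-2\ip{\Omega(e-d)}{d}.
\]
The first term is at most $-\|d\|^2$. Since $k(d)\le CN$, Lemma~\ref{lem:basic}(b) bounds the second by $\frac14\|d\|^2+CN\zeta^2$.

For the third term we use Lemma~\ref{lem:replace}(iv), noting that $\partial\B$ consists of at most $4r+4$ cuts. If all of them are quiet, the term is at most $C\varepsilon E^2$. If one is not quiet, the term is still at most $CE^2$, by \eqref{eq:cell}. In that case the $N$ gates on each side of this cut are not quiet either. On one side they lie strictly inside a section of $\B$, where $d=e$. Hence $\|d\|^2\ge N\varepsilon E^2$, and the third term is at most $\frac14\|d\|^2$ once $N\ge4C/\varepsilon$. This proves \eqref{eq:gain}.

Let $\N$ be the union of $2r$ sections of negative price, or of all such sections if there are fewer than $2r$. Put $k_1:=k(f)+h(\N)$.

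\emph{Step 3: the case $k_1\le\kappa-2r$.} Take $d$ for $\B=\N$. For an interval $I$, the unit vector $x:=|I|^{-1/2}1_I$ has at most $2r$ knots. Thus $f+d+cx\in\F_\kappa$ for every real $c$. Minimizing over $c$, and using \eqref{eq:expand} and \eqref{eq:gain}, we obtain
\[
-\eta^2\le-\tfrac12\|d\|^2+C\delta^2-\Lambda^{-1}\ip{z-\Omega d}{x}^2.
\]
So both $\|d\|$ and $|\ip{z-\Omega d}{x}|$ are at most $C\delta$. Since $|\ip{\Omega d}{x}|\le\Lambda\|d\|$, \eqref{eq:goal} follows.

\emph{Step 4: the case $k_1>\kappa-2r$.} Because $k(f)\le\kappa$, there are now fewer than $2r$ sections of negative price, and $\N$ contains them all. To the section between cuts $j<l$ attach the \emph{range} $R:=(a_j,a_l]$. The ranges partition $[1,T]$. We record two facts.

First, let $\B$ consist of $\N$, a given section and its neighbors. All omitted sections have nonnegative price, so \eqref{eq:total} gives $k(f+d)\le k(g)\le\kappa$. Hence $Q(f+d)-Q(f)\ge-\eta^2$, and \eqref{eq:gain} yields $\|d\|\le C\delta$. Let $R^+$ be the set of dates within distance $r$ of the range of the given section. Then $d=e$ on $R^+$, and so
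\begin{equation}\label{eq:range}
\|e\|_{R^+}\le C\delta\qquad\text{for every range }R.
\end{equation}

Second, the prices of the sections outside $\N$ are nonnegative and add up to $k(g)-k_1<2r$. So every section has price below $2r$. If there is more than one section, each range contains at least $N$ nodes. If fewer than $r$ of them were in $A$, then \eqref{eq:height} would make the price at least $N-2r-C$, which exceeds $2r$ for large $N$. Hence each range contains at least $r$ elements of $A$.

Now fix an interval $I$. If $I$ contains fewer than two whole ranges, put $v:=0$. Otherwise apply Lemma~\ref{lem:switch} twice with $\pi=1$: to $r$ elements of $A$ in the first whole range, and to $r$ elements of $A$ in the last. Let $v$ be the first function minus the second. In both cases $v$ is supported in $I$, $\|v\|_\infty\le C$ and $K(v)\subseteq A$. Thus $f+cv\in\F_\kappa$ for all $c$, and \eqref{eq:expand} implies
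\[
|\ip zv|\le\Lambda^{1/2}\eta\|v\|\le C\eta|I|^{1/2}.
\]
The vector $x:=1_I-v$ has at most $4r$ knots, has norm at most $C|I|^{1/2}$, and is supported on at most four ranges. The support of $\Omega x$ is within distance $r$ of that of $x$. By Lemma~\ref{lem:basic}(b) and \eqref{eq:range},
\[
|\ip zx|\le|\ip wx|+|\ip{e}{\Omega x}|\le C\delta|I|^{1/2}.
\]
Adding the last two displays gives \eqref{eq:goal}.
\end{proof}

\subsection{A Wilks Bound for Any Number of Kinks}

For a set $\D$ of dates, define the profile statistic
\[
\mathrm{LR}(\D):=\min\{Q(f):f\in\F_\kappa,\ f=f_0\text{ on }\D\}-Q_\kappa.
\]

\begin{thm}\label{thm:wilks}
Let Assumption~\ref{a:trend} hold, and let $\nu$ be as in \eqref{eq:nu}. There is $C_1\ge1$ such that, for every nonempty $\D$,
\[
\mathrm{LR}(\D)\le C_1|\D|\,\nu^2\qquad\text{and}\qquad Q_\kappa-Q_{\kappa+1}\le C_1\nu^2.
\]
\end{thm}

As in the classical Wilks theorem, the bound depends on the number of restrictions and not on the number of nuisance parameters. Here, however, the nuisance kinks may be weak, coincident or absent. The second inequality bounds the likelihood ratio for one more kink.

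\begin{proof}[Proof of Theorem~\ref{thm:wilks}]
Let $f=\widehat f_\kappa$. By \eqref{eq:nu} and Lemma~\ref{lem:basic}(c), both $\|f-f_0\|_*$ and $\|y-\Omega f\|_*$ are at most $C\nu$. Apply Proposition~\ref{pro:exchange} with $g=f_0$, and put $d=f'-f$. Then $f'\in\F_\kappa$ and $f'=f_0$ on $\D$. By \eqref{eq:expand} and Lemma~\ref{lem:basic}(b),
\[
Q(f')-Q(f)\le C\{k(d)+1\}^{1/2}\nu\|d\|+\Lambda\|d\|^2\le C(|\D|+1)\nu^2.
\]
For the second inequality, repeat the argument with $f=\widehat f_{\kappa+1}$ and $\D=\emptyset$. In that case $k(f')\le\max\{\kappa_0,\kappa\}=\kappa$.
\end{proof}

\subsection{Optimality of the Confidence Sets}

Following \citet{Low} and \citet{CLX}, we measure the difficulty of inference at $f_0$ by the local modulus
\[
\omega(\rho;f_0):=\sup\{|\theta(f)-\theta(f_0)|:f\in\mathcal U(\rho)\},\qquad
\mathcal U(\rho):=\{f\in\F_\kappa:\|f-f_0\|\le\rho\}.
\]
Write $\mathcal S|_\D$ for the set of restrictions to $\D$ of the members of a set $\mathcal S$.

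\begin{thm}\label{thm:ci}
Let Assumptions~\ref{a:trend} and \ref{a:noise} hold. With probability at least $1-\alpha$, simultaneously for all $\mu\ge1$ and all sets $\D$ of $\mu$ dates,
\[
f_0|_\D\in\mathcal C_\kappa|_\D\subseteq\mathcal U(C\mu^{1/2}q)|_\D
\qquad\text{and}\qquad
f_0|_\D\in\mathcal L_{\kappa,\mu}|_\D\subseteq\mathcal U(C\mu\bar q)|_\D.
\]
In particular, the two intervals for any local parameter cover $\theta(f_0)$. Their lengths are at most $2\omega(C\mu^{1/2}q;f_0)$ and $2\omega(C\mu\bar q;f_0)$, respectively.
\end{thm}

Members of either set can be at Euclidean distance of order $\sqrt\kappa\,q$ from $f_0$. The theorem says that this cannot be seen locally. Every reported growth rate, kink size or kink date belongs to some trend in the model at distance $O(q)$ from the truth, or $O(\bar q)$ for the profile set. The set $\mathcal L_{\kappa,\mu}$ need not contain $f_0$ (see Section~\ref{sec:look}), although its projections all cover.

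\begin{proof}[Proof of Theorem~\ref{thm:ci}]
Work on the event $\|u\|_*\le q$. Then $f_0\in\mathcal C_\kappa$, and $f_0|_\D\in\mathcal L_{\kappa,\mu}|_\D$ by Theorem~\ref{thm:wilks}. If $g\in\mathcal C_\kappa$, then $\|g-f_0\|_*\le2q$. If $g\in\mathcal L_{\kappa,\mu}$, Theorem~\ref{thm:main} gives $\|g-f_0\|_*\le C\mu^{1/2}\bar q$. In either case, Proposition~\ref{pro:exchange} with $f=f_0$ gives $f'\in\F_\kappa$ that agrees with $g$ on $\D$ and lies within the stated distance of $f_0$.
\end{proof}

With Gaussian errors, the radius in Theorem~\ref{thm:ci} is of order $\sigma\sqrt{\log T}$. The next result shows that radius $\sigma$ is necessary at every trend. It also shows that the logarithm is necessary at some trends, even for a single parameter chosen in advance.

\begin{pro}\label{pro:lower}
Let the errors be independent $N(0,\sigma^2)$, and let $\alpha\le0.1$. Consider any interval that covers $\theta(f)$ with probability at least $1-\alpha$ under every $f\in\F_\kappa$.
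\begin{enumerate}
\item[(a)] Under each $f_0\in\F_\kappa$, its length is at least $\omega(\sigma;f_0)$ with probability at least $0.51$.
\item[(b)] Let $r=2$, $\kappa=3$ and $\theta(f)=f_T-f_{T-1}$. For large $T$, there is $f_0\in\F_3$ under which the length is at least $\sigma$ with probability at least $1/2$, although
\[
\omega\big(\tfrac14\sigma\sqrt{\log T};f_0\big)\le C\sigma T^{-3/2}\sqrt{\log T}.
\]
\end{enumerate}
\end{pro}

\begin{proof}[Proof of Proposition~\ref{pro:lower}]
(a) Let $f\in\mathcal U(\sigma)$. By the Neyman-Pearson lemma, the interval covers $\theta(f)$ under $f_0$ with probability at least $\Phi(\Phi^{-1}(1-\alpha)-1)\ge0.61$. So it covers both $\theta(f)$ and $\theta(f_0)$ with probability at least $0.51$. Let $|\theta(f)-\theta(f_0)|$ approach its supremum.

(b) Since $\sigma1_{\{T\}}\in\F_3$, part (a) shows that the length is at least $\sigma$ with probability at least $0.51$ under the zero trend. Let $f^{(s)}:=c1_{\{s\}}$, where $c^2=\frac12\sigma^2\log T$ and $T/3\le s\le2T/3$. The $\chi^2$ divergence of the uniform mixture of their laws from the law under the zero trend is $O(T^{-1/2})$. Hence, for large $T$, the same event has probability at least $1/2$ under some $f^{(s)}$.

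Now let $f\in\F_3$ and $\|f-f^{(s)}\|\le\frac14\sigma\sqrt{\log T}<c/\sqrt6$. The rows of $D$ have norm $\sqrt6$, so $f$ has kinks at $s-1$, $s$ and $s+1$. It has no others, and is therefore linear on $[s+1,T]$. There $f^{(s)}=0$, so the slope of $f$ is at most $CT^{-3/2}\|f-f^{(s)}\|$ in absolute value.
\end{proof}

\subsection{Kink Selection Consistency}

Measure the strength of the trend by
\[
\Gamma(f_0):=\inf\{\|f_0-g\|:k(g)<\kappa_0\},
\]
with $\Gamma(f_0)=\infty$ if $\kappa_0=0$.

\begin{thm}\label{thm:select}
There is a constant $C_2$ with the following properties.
\begin{enumerate}
\item[(a)] If $\gamma>C_1\nu^2$, then $\widehat\kappa\le\kappa_0$. If also $\Gamma(f_0)>C_2\sqrt\gamma$, then $\widehat\kappa=\kappa_0$.
\item[(b)] If $\|u\|_*\le q$, then $\widetilde\kappa\le\kappa_0$. If also $\Gamma(f_0)>C_2q$, then $\widetilde\kappa=\kappa_0$.
\end{enumerate}
\end{thm}

In the setting of Lemma~\ref{lem:noise}(a), with $\lambda\|Df_0\|_\infty=O(\sigma)$, take $\gamma$ to be a large multiple of $\sigma^2\log T$. Selection is then consistent whenever $\Gamma(f_0)$ exceeds a constant multiple of $\sigma\sqrt{\log T}$, however fast $\kappa_0$ grows. This order is sharp. The trends $f^{(s)}$ in the last proof have $\Gamma(f^{(s)})\ge\frac14\sigma\sqrt{\log T}$, yet no test distinguishes their mixture from the zero trend. With only $p$ moments, Lemma~\ref{lem:noise}(b) allows any $\gamma$ with $\gamma/T^{2/p}\to\infty$.

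\begin{proof}[Proof of Theorem~\ref{thm:select}]
(a) By Theorem~\ref{thm:wilks}, $Q_\kappa+\gamma\kappa$ is strictly increasing for $\kappa\ge\kappa_0$. Hence $\widehat\kappa\le\kappa_0$. Let $g=\widehat f_{\widehat\kappa}$. Adding a multiple of $1_I$ to $g$ uses at most $2r$ knots, so it lowers $Q$ by at most $2r\gamma$. By \eqref{eq:expand}, $\|y-\Omega g\|_*^2\le2r\Lambda\gamma$. Since $\|y-\Omega f_0\|_*\le C\nu$, Lemma~\ref{lem:basic}(c) gives $\|g-f_0\|_*\le C\sqrt\gamma$.

Suppose that $\widehat\kappa<\kappa_0$. Proposition~\ref{pro:exchange}, with $f=f_0$ and $\D=\emptyset$, gives $f'$ with $k(f')<\kappa_0$ and $\|f'-f_0\|\le C\sqrt\gamma$. Thus $\Gamma(f_0)\le C\sqrt\gamma$.

(b) We have $f_0\in\mathcal C_{\kappa_0}$, so $\widetilde\kappa\le\kappa_0$. Any $g\in\mathcal C_{\widetilde\kappa}$ satisfies $\|g-f_0\|_*\le2q$, and the preceding paragraph applies.
\end{proof}

Finally, we translate these bounds into rates for $r=2$. Let $\tau_1<\cdots<\tau_{\kappa_0}$ be the kink dates of $f_0$, and put $\tau_0=1$ and $\tau_{\kappa_0+1}=T$. Let $\beta_j$ be the slope on $[\tau_j,\tau_{j+1}]$, and define
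\[
\ell_j:=\tau_{j+1}-\tau_j,\qquad\delta_j:=\beta_j-\beta_{j-1},\qquad L_j:=\min(\ell_{j-1},\ell_j).
\]

\begin{pro}\label{pro:rates}
Let $r=2$, $g\in\F_{\kappa_0}$ and $\|g-f_0\|_*\le\rho$. There is $C_3$ such that, if $\min_j|\delta_j|L_j^{3/2}>C_3\rho$, then $g$ has exactly $\kappa_0$ kinks. Moreover, its kink dates, slopes and kink sizes satisfy, for all $j$,
\[
|\tau_j'-\tau_j|\le\frac{C\rho}{|\delta_j|L_j^{1/2}},\qquad
|\beta_j'-\beta_j|\le\frac{C\rho}{\ell_j^{3/2}},\qquad
|\delta_j'-\delta_j|\le\frac{C\rho}{L_j^{3/2}}.
\]
\end{pro}

The proposition applies to the sparse HP filter $\widehat f_{\kappa_0}$ with $\rho=C\nu$. On the event $\|u\|_*\le q$, it applies to every member of $\mathcal C_{\kappa_0}$ with $\rho=2q$. It also shows that $\Gamma(f_0)\ge C_3^{-1}\min_j|\delta_j|L_j^{3/2}$. Up to the factor $\sqrt{\log T}$, the rate for dates is the parametric rate for a single kink \citep{Chen}. Each rate depends only on the adjacent segments.

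\begin{proof}[Proof of Proposition~\ref{pro:rates}]
Suppose that $g-f_0$ is linear on $[a,b]$ with $b>a$. By Lemma~\ref{lem:basic}(a) and (b), the line is at most $C\rho(b-a)^{-1/2}$ in absolute value within distance $2(b-a)$ of this interval. Its slope is therefore at most $C\rho(b-a)^{-3/2}$ in absolute value.

Let $c=\lceil L_j/4\rceil$. If $g$ had no kink at distance less than $c$ from $\tau_j$, this bound on $[\tau_j-c,\tau_j]$ and $[\tau_j,\tau_j+c]$ would give $|\delta_j|\le C\rho L_j^{-3/2}$. That is excluded for large $C_3$. So $g$ has a kink $\tau_j'$ with $|\tau_j'-\tau_j|<L_j/4$. These kinks are distinct, and $g$ has no others.

The $j$th segments of $g$ and $f_0$ overlap on a length of at least $\ell_j/2$. This gives the bounds for slopes, and hence for sizes. Let $p_j'$ and $p_j$ be the lines on these segments. At $\tau_j'$, both $|p_j'-p_j|$ and $|p_{j-1}'-p_{j-1}|$ are at most $C\rho L_j^{-1/2}$, and $p_j'=p_{j-1}'$. Therefore
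\[
|\delta_j|\,|\tau_j'-\tau_j|=|(p_j-p_{j-1})(\tau_j')|\le C\rho L_j^{-1/2}.\qedhere
\]
\end{proof}

\section{Conclusions}\label{sec:concl}

We have shown that the sparse HP filter is accurate on every interval, with an error that does not grow with the number of kinks. This has led to consistent selection under a sharp condition, to tests for the number of kinks, and to honest confidence sets for dates, sizes and growth rates whose length is nearly optimal at every trend.

Our constants are large, and we have not tried to optimize them. For applications, the set \eqref{eq:C} and the estimator $\widetilde\kappa$ are preferable, because they can be computed without knowing any of these constants. The next step might be to find the best constant in Theorem~\ref{thm:wilks}, which would make the profile intervals usable as well. It would also be useful to let $\lambda$ grow with $T$, and to replace the single noise level $q$ by one that follows the local volatility.

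\appendix
\section*{Appendices}

\section{Polynomials on a Grid}\label{app:poly}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) Write $\pi$ as a polynomial in $(t-\min J)/|J|$. The Gram matrix of the $r$ monomials on $J$, divided by $|J|$, is positive definite for each $|J|\ge r$. It converges to the Hilbert matrix as $|J|\to\infty$. So its smallest eigenvalue is bounded away from zero, and the coefficients of $\pi$ are at most $C|J|^{-1/2}\|\pi\|_J$. This proves (a).

(b) If $|J|\ge r$, the same coefficient bound shows that the maximum and the total variation of $\pi$ on $J$ are at most $C|J|^{-1/2}\|\pi\|_J$. The partial sums of $x$ within $J$ are at most $|J|^{1/2}\|x\|_*$. Summation by parts gives
\[
\Big|\sum_{t\in J}x_t\pi(t)\Big|\le C\|x\|_*\|\pi\|_J.
\]
For $|J|<r$, this follows from $\|x\|_\infty\le\|x\|_*$. Taking $\pi=x$ proves the second claim. For the first, split $[1,T]$ into $k(d)+1$ intervals on which $d$ is a polynomial, and use the Cauchy-Schwarz inequality.

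(c) The vector $D1_I$ has at most $2r$ nonzero entries, each at most $2^r$ in absolute value. Hence $\|D^\top x\|_*\le C\|x\|_\infty$, and $\|\Omega x-x\|_*\le C\|x\|_\infty$. It remains to show that $\|x\|_\infty\le C\|\Omega x\|_\infty$, for which we use the standard argument for banded matrices \citep{DMS}. Write $\Omega^{-1}=\Lambda^{-1}\sum_{j\ge0}(I-\Omega/\Lambda)^j$. Each row of the $j$th power has at most $2rj+1$ nonzero entries and Euclidean norm at most $(1-1/\Lambda)^j$. So the absolute row sums of $\Omega^{-1}$ are bounded by a constant.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:switch}]
Let $P_j(x):=(x-1)\cdots(x-j)/j!$ and $P_j^+(x):=P_j(x)1\{x\ge1\}$ for integer $x$. Then $\Delta P_j^+=P_{j-1}^+$ for $j\ge1$. The function $t\mapsto P^+_{r-1}(t-s)$ vanishes for $t\le s+r-1$, and its $r$th difference is the indicator of $s$.

For $1\le i\le r$, let $v_i(t)$ be the divided difference of $s\mapsto P^+_{r-1}(t-s)$ at $s_1,\ldots,s_i$. Let $\pi_i(t)$ be that of $s\mapsto P_{r-1}(t-s)$. Then $\Delta^rv_i$ is supported on $\{s_1,\ldots,s_i\}$, $v_i=0$ for $t\le s_1+r-1$, and $v_i=\pi_i$ for $t>s_r$.

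A divided difference at $i$ integers is a convex combination of divided differences at $i$ consecutive integers within their span, with weights that do not depend on the function. This is the refinement formula; see \citet{dB05}. Hence $v_i(t)$ is a convex combination of the numbers
\[
\frac{(-1)^{i-1}}{(i-1)!}P^+_{r-i}(t-s-i+1),\qquad s_1\le s\le s_i-i+1,
\]
and $\pi_i(t)$ is the same combination with $P_{r-i}$ in place of $P_{r-i}^+$.

Put $L:=s_r-s_1+r$. It follows that $|v_i(t)|\le L^{r-i}$ for $t\le s_r$. It also follows that $\pi_i/L^{r-i}$, as a polynomial in $(t-s_1)/L$, has degree $r-i$, coefficients bounded by $C$, and leading coefficient $(-1)^{i-1}/\{(i-1)!\,(r-i)!\}$. By the proof of Lemma~\ref{lem:basic}(a), the coefficients of $\pi$ in this variable are at most $C\bar\pi$, where $\bar\pi$ is the maximum of $|\pi|$ on $(s_1,s_r+r]$. Solving a triangular system gives $\pi=\sum_ic_i\pi_i/L^{r-i}$ with $|c_i|\le C\bar\pi$. Take $v:=\sum_ic_iv_i/L^{r-i}$.
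\end{proof}

\section{The Size of the Noise}\label{app:noise}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
(a) By iterated conditioning, each normalized sum exceeds $q$ in absolute value with probability at most $2e^{-q^2/(2\sigma^2)}$. There are $T(T+1)/2$ intervals.

(b) Every interval $I$ is a disjoint union of dyadic intervals, with at most two of each length and none longer than $I$. Hence $\|u\|_*$ is at most a constant times the largest normalized sum over the dyadic intervals in $[1,T]$, of which there are at most $2T$. By the Burkholder and Minkowski inequalities, each such sum has $p$th moment at most $C_p\max_t\mathbb E|u_t|^p$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Aggarwal et~al.(1994)]{AST} Aggarwal, A., B. Schieber, and T. Tokuyama (1994). Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications. \emph{Discrete \& Computational Geometry} 12, 263--280.

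\bibitem[Baranowski et~al.(2019)]{BCF} Baranowski, R., Y. Chen, and P. Fryzlewicz (2019). Narrowest-over-threshold detection of multiple change points and change-point-like features. \emph{Journal of the Royal Statistical Society B} 81, 649--672.

\bibitem[Cai et~al.(2013)]{CLX} Cai, T.~T., M.~G. Low, and Y. Xia (2013). Adaptive confidence intervals for regression functions under shape constraints. \emph{Annals of Statistics} 41, 722--750.

\bibitem[Chen(2021)]{Chen} Chen, Y. (2021). Jump or kink: on super-efficiency in segmented linear regression breakpoint estimation. \emph{Biometrika} 108, 215--222.

\bibitem[Davies et~al.(2009)]{DKM} Davies, P.~L., A. Kovac, and M. Meise (2009). Nonparametric regression, confidence regions and regularization. \emph{Annals of Statistics} 37, 2597--2625.

\bibitem[de~Boor(1976)]{dB76} de Boor, C. (1976). Splines as linear combinations of B-splines: a survey. In \emph{Approximation Theory II}. Academic Press.

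\bibitem[de~Boor(2005)]{dB05} de Boor, C. (2005). Divided differences. \emph{Surveys in Approximation Theory} 1, 46--69.

\bibitem[Demko et~al.(1984)]{DMS} Demko, S., W.~F. Moss, and P.~W. Smith (1984). Decay rates for inverses of band matrices. \emph{Mathematics of Computation} 43, 491--499.

\bibitem[Fearnhead et~al.(2019)]{FML} Fearnhead, P., R. Maidstone, and A. Letchford (2019). Detecting changes in slope with an $L_0$ penalty. \emph{Journal of Computational and Graphical Statistics} 28, 265--275.

\bibitem[Feder(1975)]{Feder} Feder, P.~I. (1975). On asymptotic distribution theory in segmented regression problems: identified case. \emph{Annals of Statistics} 3, 49--83.

\bibitem[Frick et~al.(2014)]{FMS} Frick, K., A. Munk, and H. Sieling (2014). Multiscale change point inference. \emph{Journal of the Royal Statistical Society B} 76, 495--580.

\bibitem[Fryzlewicz(2024)]{NSP} Fryzlewicz, P. (2024). Narrowest significance pursuit: inference for multiple change-points in linear models. \emph{Journal of the American Statistical Association} 119, 1633--1646.

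\bibitem[Fryzlewicz(2026)]{LABS} Fryzlewicz, P. (2026). LABS: extending the scope of binary segmentation via a look-ahead device. arXiv:2608.21122.

\bibitem[Gavioli-Akilagun and Fryzlewicz(2024)]{GF} Gavioli-Akilagun, S. and P. Fryzlewicz (2024). Fast and optimal inference for change points in piecewise polynomials via differencing. arXiv:2307.03639.

\bibitem[Hansen(2017)]{Hansen} Hansen, B.~E. (2017). Regression kink with an unknown threshold. \emph{Journal of Business \& Economic Statistics} 35, 228--240.

\bibitem[Hyun et~al.(2018)]{Hyun} Hyun, S., M. G'Sell, and R.~J. Tibshirani (2018). Exact post-selection inference for the generalized lasso path. \emph{Electronic Journal of Statistics} 12, 1053--1097.

\bibitem[Kaddoura(2026)]{Kaddoura} Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.

\bibitem[Lee et~al.(2021)]{LLSS} Lee, S., Y. Liao, M.~H. Seo, and Y. Shin (2021). Sparse HP filter: finding kinks in the COVID-19 contact rate. \emph{Journal of Econometrics} 220, 158--180. arXiv:2006.10555.

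\bibitem[Low(1997)]{Low} Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.

\bibitem[Ng et~al.(2026)]{Ng} Ng, W.~L., X. Tang, M.~L. Cheung, J. Gao, C.~Y. Yau, and H. Dette (2026). Inference for multiple change-points in piecewise locally stationary time series. arXiv:2601.07400.

\bibitem[Rojas and Wahlberg(2014)]{RW} Rojas, C.~R. and B. Wahlberg (2014). How to monitor and mitigate stair-casing in $\ell_1$ trend filtering. arXiv:1412.0607.

\bibitem[Shadrin(2001)]{Shadrin} Shadrin, A.~Yu. (2001). The $L_\infty$-norm of the $L_2$-spline projector is bounded independently of the knot sequence: a proof of de Boor's conjecture. \emph{Acta Mathematica} 187, 59--137.

\bibitem[Shen et~al.(2020)]{SHH} Shen, Y., Q. Han, and F. Han (2020). On a phase transition in general order spline regression. arXiv:2004.10922.

\bibitem[Verzelen et~al.(2023)]{Verzelen} Verzelen, N., M. Fromont, M. Lerasle, and P. Reynaud-Bouret (2023). Optimal change-point detection and localization. \emph{Annals of Statistics} 51, 1586--1610.

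\bibitem[Yu et~al.(2022)]{YCX} Yu, Y., S. Chatterjee, and H. Xu (2022). Localising change points in piecewise polynomials of general degrees. \emph{Electronic Journal of Statistics} 16, 1855--1890.

\end{thebibliography}

\end{document}
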